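\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\begin{center}
{\Large\bf Efficient estimation of the periodic mean of a non-ergodic fractional Ornstein--Uhlenbeck process with an exponentially relaxing growth rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $dX_t=(L(t)+a(t)X_t)dt+dB^H_t$, where $L$ is bounded and $1$-periodic, $0<H<1$, and the growth rate $a(t)=\alpha+\int_Se^{\lambda t}\nu(d\lambda)$ tends to $\alpha>0$. The Hurst parameter and the compact set $S\subset\{\re\lambda<0\}$ are known, while $L$, $\alpha$ and the measure $\nu$ are unknown. The path is observed on $[0,n]$. We show that the attainable accuracy is governed by the probability $p$ that a Brownian excursion in the right half-plane avoids $K=\alpha+S$. If the excursion starts at $2\pi ik\notin K$ and $p>0$, the local asymptotic minimax risk for the $k$th harmonic of $L$ is exactly that of a record of length $pn$ with known growth rate. We construct an estimator that attains it. If $p=0$ or $2\pi ik\in K$, this harmonic has no locally uniformly consistent estimator. The optimal error for $\alpha$ is $e^{-\alpha pn+o(n)}$, where the excursion now starts at $\alpha$. The exponent of the constant-rate model survives if and only if $K\cap\{\re z>0\}$ has logarithmic capacity zero. Otherwise every harmonic also loses a positive fraction of the record.
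\end{abstract}

\noindent{\bf AMS Classification Numbers:} 60G22; 62M09; 62G20; 62C20; 31A15.

\section{Introduction}

Seasonality and exponential growth often occur in the same data, for instance early in an epidemic or during a price bubble. The fractional Ornstein--Uhlenbeck process with periodic mean combines the two and allows for memory in the noise. When its growth rate is a constant $\alpha>0$, the explosive part can be estimated so accurately that it does not interfere with the seasonal part. This conclusion depends on the rate being exactly constant. A term $e^{-\gamma t}$ in the rate adds a term of order $e^{(\alpha-\gamma)t}$ to the drift, and for $\gamma<\alpha$ this is far larger than the periodic mean. One may therefore ask how much can be learned about the seasons of a process whose growth is not known exactly.

We study this question for the equation
\begin{equation}\label{model}
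X_0=0,\qquad dX_t=(L(t)+a(t)X_t)\,dt+dB^H_t,\qquad a(t)=\alpha+\int_Se^{\lambda t}\nu(d\lambda),
\end{equation}
observed on $[0,n]$. Here $B^H$ is a fractional Brownian motion with known $H\in(0,1)$. The known set $S\subset\{\re\lambda<0\}$ is compact and symmetric about the real axis, and no other regularity is assumed. The unknown parameter is $\theta=(L,\alpha,\nu)$, where $L$ is real, bounded, measurable and $1$-periodic, $\alpha>0$, and $\nu\in\cM(S)$. We write $\cM(S)$ for the complex measures on $S$ with $\nu(\bar A)=\overline{\nu(A)}$, and $\|\nu\|$ for the total variation. Put
\[
\phi_0=1,\quad \phi_{2k-1}(t)=\sqrt2\cos2\pi kt,\quad \phi_{2k}(t)=\sqrt2\sin2\pi kt,\quad \mu_j=\int_0^1L\phi_j\,dt,
\]
and let $\omega_j=2\pi\lceil j/2\rceil$ be the frequency of $\phi_j$.

Earlier work concerns a constant rate, that is, $S=\emptyset$.
\begin{itemize}
\item \emph{Ergodic case, $\alpha<0$.} For $L$ in a finite-dimensional space, maximum likelihood was studied in \cite{DFK} when $H=\frac12$, and least squares in \cite{DFW,BEV} when $H>\frac12$. For constant $L$ and $H<\frac12$, efficient estimation is treated in \cite{CT}.
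\item \emph{Non-ergodic case, $\alpha>0$.} Our starting point is the paper of Belfadli, Es-Sebaiy and Farah \cite{BEF}. For $H\ge\frac12$ and parametric $L$, they study the strong consistency and the limit law of the least squares estimator, with rates $e^{\alpha n}$ for $\alpha$ and $n^{1-H}$ for $L$. Shevchenko and Woerner \cite{SW} obtain these rates for $H>\frac12$, and the rate $\sqrt n$ for basis functions of mean zero. For constant $L$, maximum likelihood is studied in \cite{LR}.
\end{itemize}

To our knowledge, no efficiency bound is known when an explosive rate contains an infinite-dimensional unknown. We find that the answer for \eqref{model} comes from one function of the set $K=\alpha+S$. Writing $z=x+iy$, let
\begin{equation}\label{martin}
M_K(z)=\sup\{u(z):\ u\text{ subharmonic on }\C,\ u\le x^+\text{ on }\C,\ u\le0\text{ on }K\}.
\end{equation}
This is the Martin function at infinity of the right half-plane with $K$ removed. Set
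\begin{equation}\label{pdef}
p_K(\omega)=\lim_{x\downarrow0}\frac{M_K(x+i\omega)}{x}\ \text{ if }i\omega\notin K,\qquad p_K(\omega)=0\ \text{ if }i\omega\in K.
\end{equation}
For starting points outside $K$, the numbers $p_K(\omega)$ and $M_K(\alpha)/\alpha$ are the probabilities that a half-plane Brownian excursion from $i\omega$, respectively from $\alpha$, avoids $K$ (see the Appendix). We prove the following, in the local asymptotic minimax sense.
\begin{itemize}
\item The optimal error for $\alpha$ is $\exp(-nM_K(\alpha)+o(n))$ (Theorem \ref{thm-alpha}).
\item If $p_K(\omega_j)=0$, no estimator of $\mu_j$ is locally uniformly consistent (Theorem \ref{thm-zero}).
\item If $p=p_K(\omega_j)>0$, the optimal asymptotic variance for $\mu_j$ is
\begin{equation}\label{vdef}
v_{n,j}=\frac{f(\omega_j)}{pn}\quad(j\ge1),\qquad v_{n,0}=d_H\,(pn)^{2H-2},
\end{equation}
where
\[
f(y)=\Gamma(2H+1)\sin(\pi H)|y|^{1-2H},\qquad d_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.
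\]
Estimators that use only $H$, $S$ and the data attain these variances jointly for any finite set of such $j$ (Theorem \ref{thm-main}).
\end{itemize}
For $p=1$, \eqref{vdef} gives the classical variances for regression in stationary noise; see \cite{GR,NVV} and the survey \cite{G}. The unknown transient thus shortens the record from $n$ to $pn$, with a different $p$ for each frequency. The loss does not depend on the size of $\nu$, and it is present at $\nu=0$.

For example, let $a(t)-\alpha$ be an unknown signed mixture of real exponentials, with $S=[-\gamma',-\gamma]$ and $0<\gamma<\alpha\le\gamma'$. Then
\begin{equation}\label{example}
p_K(\omega)=\frac{|\omega|}{\sqrt{\omega^2+(\alpha-\gamma)^2}},\qquad M_K(\alpha)=\sqrt{\gamma(2\alpha-\gamma)}.
\end{equation}
The mean level $\mu_0$ is lost. Every other coefficient keeps the rate $\sqrt n$, although the drift contains an exponentially large nonparametric nuisance term.

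Two limitations should be noted. The transient must decay exponentially, since $S$ is compact in the open left half-plane. For $\alpha$ we determine the exponent but not a limit law.

The proofs lead to an extremal problem for entire functions of exponential type, through the duality of optimal recovery \cite{Do}. The problem resembles the one for Christoffel functions, whose asymptotics involve the equilibrium density \cite{To,DT} or the Martin measure \cite{Ei}. We solve it by a $\bar\partial$-construction of peak functions, a standard device for Bergman kernels. A related deterministic problem, the extrapolation of mixtures of exponentials, is studied in \cite{BG}. The link between excursions and boundary derivatives is due to Vir\'ag \cite{Vi}.

Section 2 collects properties of the paths, of $M_K$ and of the likelihood. Section 3 treats $\alpha$ and the coefficients that cannot be estimated. Section 4 contains the limit law and the efficiency bound. The classical results that we use are stated in the Appendix.

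Throughout, we fix $\theta_0=(L_0,\alpha_0,\nu_0)$, with rate $a_0$, and an arbitrary $r>0$. From now on $K=\alpha_0+S$, and $v_{n,j}$ is computed with this $K$. We put
\[
\Theta_n=\{\theta:\ \|L-L_0\|_\infty\le r,\ \|\nu-\nu_0\|\le r,\ |\alpha-\alpha_0|\le1/n\}.
\]
The set $\cB$ is defined in the same way with $\alpha_0/2$ in place of $1/n$, so that $\Theta_n\subset\cB$ for large $n$. The letters $C$ and $c$ stand for positive constants that do not depend on $n$ or on $\theta\in\cB$. A supremum of $|F|$ over the empty set is $0$.

\section{Some pathwise and analytic properties}

Let $\C_+=\{x>0\}$, and let $D(z,\rho)$ be the open disc with centre $z$ and radius $\rho$. For a smooth, compactly supported and possibly complex $\psi$, put
\[
F_\psi(z)=\int\psi(t)e^{zt}dt,\qquad |\psi|_H^2=E\Big|\int\psi\,dB^H\Big|^2=\frac1{2\pi}\int_\R|F_\psi(iy)|^2f(y)\,dy.
\]
Let $\cD_n$ be the set of real functions in $C_c^\infty(0,n)$. The variables $\int\psi\,dB^H$, $\psi\in\cD_n$, are dense in the Gaussian space generated by $(B^H_t)_{t\le n}$. The Cameron--Martin norm of $\int_0^\cdot u$ on $[0,n]$ is therefore
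\[
\|u\|_n=\sup\Big\{\Big|\int\psi u\,dt\Big|:\ \psi\in\cD_n,\ |\psi|_H\le1\Big\}.
\]
If $u$ is real and $\|u\|_n<\infty$, there is a unique $N(u)$ in that Gaussian space with
\begin{equation}\label{riesz}
E\Big[N(u)\int\psi\,dB^H\Big]=\int\psi u\,dt\quad(\psi\in\cD_n),\qquad EN(u)^2=\|u\|_n^2.
\end{equation}
By \cite{NVV}, $\|1\|_1^2=1/d_H$. Equivalently,
\begin{equation}\label{dH}
d_H=\inf\Big\{|h|_H^2:\ h\in\cD_1,\ \int h=1\Big\}.
\end{equation}
Fix $\eta$ with $(H-\frac12)^+<\eta<H$. Let $[u]_k$ be the $\eta$-H\"older norm of $u$ on $[k,k+1]$, including the supremum norm.

\begin{lemma}\label{lem-norm}
\emph{(a)} For continuous $u$, we have $\|u\|_n\le C\sum_{k=0}^{n-1}[u]_k$.

\emph{(b)} Let $\omega\neq0$. Uniformly over complex $\psi$ supported in an open interval of length $T$, as $T\to\infty$,
\[
|F_\psi(0)|^2\le\frac{T^{2-2H}}{d_H}|\psi|_H^2,\qquad |F_\psi(i\omega)|^2\le(1+o(1))\frac{T}{f(\omega)}|\psi|_H^2.
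\]
\end{lemma}

\begin{proof}
For bounded $u$ with compact support, the Plancherel identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
\Big|\int\psi u\,dt\Big|^2\le|\psi|_H^2\cdot\frac1{2\pi}\int\frac{|F_u(iy)|^2}{f(y)}\,dy.
\end{equation}
Suppose $u$ is supported in an interval of length $2$ and has $\eta$-H\"older norm at most $1$. Then $F_u(iy)$ is bounded, and so is the Sobolev norm of $u$ of order $(H-\frac12)^+<\eta$. Since $1/f$ is integrable near $0$, the last integral in \eqref{CS} is at most $C$. For (a), extend $u$ by constants outside $[0,n]$ and use a smooth partition of unity made of integer translates.

The first bound in (b) follows from \eqref{dH} and self-similarity, applied to the real and imaginary parts of $\psi$. For the second, translate the interval to $(0,T)$. Take $u(t)=e^{i\omega t}h(t/T)$ in \eqref{CS}, where $h\in C_c^\infty(\R)$ equals $1$ on $[0,1]$. The last factor is asymptotic to $T\|h\|_2^2/f(\omega)$, and $\|h\|_2$ can be taken arbitrarily close to $1$.
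\end{proof}

Next we describe the paths. Choose $\kappa\in(0,\alpha_0/4]$ with $\re\lambda\le-\kappa$ on $S$, and set
\[
Y_t=\int_0^tL\,ds+B^H_t,\qquad \Phi(t)=\alpha t+\int_S\frac{e^{\lambda t}}{\lambda}\,\nu(d\lambda),
\]
so that $\Phi'=a$. The solution of \eqref{model} is
\begin{equation}\label{decomp}
X_t=\zeta e^{\Phi(t)}+V_t,\qquad \zeta=\int_0^\infty e^{-\Phi(s)}dY_s,\qquad V_t=-\int_t^\infty e^{\Phi(t)-\Phi(s)}dY_s,
\end{equation}
and $dV=aV\,dt+dY$. The variable $R=1+\sup_k(1+k)^{-1}[B^H-B^H_k]_k$ does not depend on $\theta$. It is finite almost surely, by stationarity of the increments and the Borel--Cantelli lemma. Put
\[
\Omega_q=\{R\le q,\ |\zeta|\ge1/q\},\qquad \bar\alpha_n=\log|X_n/X_{n-1}|,\qquad \beta_n=\lfloor n\bar\alpha_n\rfloor/n.
\]

\begin{lemma}\label{lem-path}
For $\theta\in\cB$,
\begin{equation}\label{path}
|\zeta|\le CR,\quad [V]_k\le CR(1+k),\quad [e^{-\alpha\cdot}X-\zeta]_k\le CRe^{-\kappa k},\quad P_\theta(|\zeta|\le\delta)\le C\delta.
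\end{equation}
In particular $\inf_{\cB}P_\theta(\Omega_q)\to1$ as $q\to\infty$. On $\Omega_q$, for large $n$ and with constants depending on $q$,
\begin{equation}\label{log}
\log|X_t|=\log|\zeta|+\Phi(t)+\frac{V_t}{\zeta e^{\Phi(t)}}+O(n^2e^{-2\alpha t}),\qquad\sqrt n\le t\le n,
\end{equation}
and $\bar\alpha_n=\alpha+O(e^{-\kappa n})$. If moreover $\theta\in\Theta_n$, then $|\beta_n-\alpha_0|\le3/n$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
V_t=-\int_t^\infty(Y_s-Y_t)a(s)e^{\Phi(t)-\Phi(s)}ds.
\]
Here $a(s)$ and $\Phi(s)-\alpha s$ are bounded, and $|Y_s-Y_t|\le CR(1+s)(1+s-t)$. Hence $|V_t|\le CR(1+t)$ and $|\zeta|=e^{-\Phi(0)}|V_0|\le CR$. The equation for $V$ then bounds $[V]_k$. The third bound follows from
\[
e^{-\alpha t}X_t-\zeta=\zeta(e^{\Phi(t)-\alpha t}-1)+e^{-\alpha t}V_t.
\]
Fix a nonzero $h\ge0$ in $\cD_1$. Since $\sup_n\|h\|_n<\infty$, we have $c\le\int he^{-\Phi}dt\le C(\operatorname{Var}\zeta)^{1/2}$. As $\zeta$ is Gaussian, the fourth bound follows.

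On $\Omega_q$ we have $V_t/(\zeta e^{\Phi(t)})=O(ne^{-\alpha t})$ for $t\le n$. Expanding the logarithm in \eqref{decomp} gives \eqref{log}, which implies the remaining claims.
\end{proof}

We turn to the function \eqref{martin}. For a compact set $E$, call the functions $u$ in the definition of $M_E$ \emph{admissible for $E$}. Let $E_\eps$ be the closed $\eps$-neighbourhood of $E$, and let $M_E^*$ be the upper semicontinuous regularization of $M_E$.

\begin{lemma}\label{lem-martin}
\emph{(a)} We have $0\le M_E\le x^+$, and $M_E$ is harmonic in $\C_+\setminus E$. The function $M_E^*$ is subharmonic, vanishes in the interior of $E$, and equals $M_E$ outside $E$. Also $M_K(\alpha_0)>0$.

\emph{(b)} If $i\omega\notin E$, then $M_E=(\re\Psi)^+$ in a disc centred at $i\omega$. Here $\Psi$ is holomorphic, takes imaginary values on $i\R$, and satisfies $\Psi(i\omega)=0$ and $\Psi'(i\omega)=p_E(\omega)\in[0,1]$. If $p_E(\omega)=0$, the right half of the disc lies in a bounded component of $\C_+\setminus E$.

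\emph{(c)} As $\eps\downarrow0$, $M_{K_\eps}\uparrow M_K$. If $E=K\cup\{\alpha_0\}$ and $i\omega\notin K$, then $p_{E_\eps}(\omega)\to p_K(\omega)$.
\end{lemma}

\begin{proof}
The admissible family contains $0$ and $x-\max_Ex^+$. It is stable under maxima and under Poisson modification in discs of $\C_+\setminus E$. Part (a) follows from Perron's method and the Brelot--Cartan theorem \cite[Chapters 3 and 4]{Ra}, together with $\max_Kx^+<\alpha_0$.

In (b), Schwarz reflection extends $M_E$ from the right half-disc to a harmonic function that is odd in $x$. We take this function as $\re\Psi$. If $p_E(\omega)=0$, Hopf's lemma shows that $M_E$ vanishes in the half-disc, hence in the component that contains it. An unbounded component contains points with arbitrarily large $x$, where $M_E>0$.

For (c), let $u$ be admissible for a compact set $E$ and let $\delta>0$. The open set $\{u<\delta\}$ contains $E_\eps$ for small $\eps$, so $u-\delta$ is admissible for $E_\eps$. Thus $M_{E_\eps}\uparrow M_E$. If $u$ is admissible for $K$, then
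\[
\Big(u(z)+\delta\log\Big|\frac{z-\alpha_0}{z+\alpha_0}\Big|\Big)^+,\qquad z\in\C_+,
\]
extended by zero, is admissible for $E=K\cup\{\alpha_0\}$. Hence $M_E=M_K$ away from $\alpha_0$. The odd extensions of $M_{E_\eps}$ are harmonic and uniformly bounded in a fixed disc around $i\omega$, so their derivatives converge too.
\end{proof}

The next lemma turns a local holomorphic function into the transform of a test function. We use it for both the upper and the lower bounds. Fix $h_0\ge0$ in $\cD_1$ with $\int h_0=1$, and put $\Lambda=F_{h_0}$. Then $|\Lambda(iy)|\le\Lambda(0)=1$, and for every $N$,
\begin{equation}\label{Lambda}
|\Lambda(z)|\le C_N(1+|z|)^{-N}e^{x^+}.
\end{equation}

\begin{lemma}\label{lem-glue}
Let $U$ be subharmonic on $\C$ with $0\le U\le\tau x^+$. Let $D=D(z_0,\rho)$, and fix $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ on $D(z_0,\rho/2)$. For $T\ge1$ and $G$ bounded and holomorphic in $D$, put
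\[
A=\sup_{\rho/2\le|z-z_0|<\rho}|G|e^{-TU},\qquad U_T(z)=\sup_{D(z,1/T)}U.
\]
Then there is a smooth complex $\psi$, supported in $[0,\tau T+1]$, such that
\begin{equation}\label{glue}
|F_\psi(z)-\Lambda(z-z_0)\chi(z)G(z)|\le CTA\,(1+|z|)^{-4}e^{x^++TU_T(z)},\qquad z\in\C,
\end{equation}
with $C$ independent of $T$ and $G$. Moreover $F_\psi(z_0)=G(z_0)$, and $F_\psi'(z_0)=G'(z_0)$ if $G(z_0)=0$.
\end{lemma}

\begin{proof}
The function $g=G\,\bar\partial\chi/(z-z_0)^2$ is smooth, is supported in $D$, and satisfies $|g|\le CAe^{TU}$. By (A1) there is a smooth $w$ with $\bar\partial w=g$ and
\[
\int_\C|w|^2e^{-2TU}(1+|z|^2)^{-2}\le CA^2.
\]
The estimate \eqref{pompeiu} on $D(z,1/T)$ yields $|w(z)|\le CTA(1+|z|)^2e^{TU_T(z)}$. The function
\[
F(z)=\Lambda(z-z_0)\big(\chi(z)G(z)-(z-z_0)^2w(z)\big)
\]
is entire and has the stated behaviour at $z_0$. By \eqref{Lambda} it satisfies \eqref{glue}. Since $TU_T\le\tau(Tx^++1)$, it is $O((1+|z|)^{-N}e^{(\tau T+1)x^+})$ for every $N$. Now apply (A2).
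\end{proof}

Note that $TU_T\le\tau$ on $i\R$.

\begin{lemma}\label{lem-BW}
Let $\psi\in\cD_n$.

\emph{(a)} Uniformly for $z$ in a bounded set,
$|F_\psi(z)|\le C\big(n|\psi|_H+\sup_K|F_\psi|\big)e^{nM_K(z)}$.

\emph{(b)} If $p_K(\omega)=0$, then $|F_\psi(i\omega)|\le C\big(|\psi|_H+\sup_K|F_\psi|\big)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem-norm}(a) gives $|F_\psi(w)|\le Cn|\psi|_H(1+|w|)e^{n(\re w)^+}$ on $\C$. Put $A=C(n|\psi|_H+\sup_K|F_\psi|)$ with $C$ large. By \eqref{Lambda}, the function
\[
w\mapsto\frac1{n+1}\log\frac{|F_\psi(w)\Lambda(w-z)|}{A}
\]
is admissible for $K$. Evaluating it at $w=z$ proves (a).

Part (b) is trivial if $i\omega\in K$. Otherwise let $\mathcal O$ be the bounded component given by Lemma \ref{lem-martin}(b), and put $G_\pm(z)=zF_\psi(z)/(1\pm z)^2$. The two functions have the same modulus on $i\R$. Its $L^2$ norm is at most $C|\psi|_H$, because $y^2(1+y^2)^{-2}\le Cf(y)$. Its Poisson integral $\mathcal P$, in either half-plane, thus satisfies $\mathcal P(z)\le C|\psi|_H|x|^{-1/2}$.

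In the left half-plane $G_-$ is bounded, so $|G_-|\le\mathcal P$ there. Since $\partial\mathcal O\subset K\cup i\R$, the maximum principle gives $|G_+|\le\mathcal P+\sup_K|F_\psi|$ in $\mathcal O$. On a small circle centred at $i\omega$ and not passing through $0$, we obtain
\[
|F_\psi(z)|\le C\big(|\psi|_H+\sup_K|F_\psi|\big)|x|^{-1/2}.
\]
This bound is integrable on the circle, and the mean value property proves (b).
\end{proof}

For a measure $\sigma$, write $g_\sigma(t)=\int e^{zt}\sigma(dz)$. For $\psi\in\cD_n$ we have $\int\psi g_\sigma\,dt=\int F_\psi\,d\sigma$, whose supremum over the unit ball of $\cM(K)$ is $\sup_K|F_\psi|$. The dual formula for the distance to a bounded convex set in a Hilbert space, applied through \eqref{riesz}, gives
\begin{equation}\label{dual}
\inf_{\sigma\in\cM(K),\ \|\sigma\|\le A}\|u+g_\sigma\|_n=\sup_{\psi\in\cD_n,\ |\psi|_H\le1}\Big(\int\psi u\,dt-A\sup_K|F_\psi|\Big)
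\end{equation}
for smooth real $u$ and $A>0$.

If $\sigma\in\cM(K)$, then $a_0+e^{-\alpha_0t}g_\sigma$ is again a rate of the form \eqref{model}. This perturbation adds $g_\sigma e^{-\alpha_0t}X_t$ to the drift. We now compare that term with $\zeta g_\sigma$. Put
\[
\Delta_n(g)=\sum_{k=0}^{n-1}e^{-\kappa k}\sup_{[k,k+1]}(|g|+|g'|).
\]
By Lemma \ref{lem-norm}(a) and \eqref{path}, for $\theta\in\cB$ with $\alpha=\alpha_0$,
\begin{equation}\label{rem}
\|g\,(e^{-\alpha_0\cdot}X-\zeta)\|_n\le CR\,\Delta_n(g).
\end{equation}

\begin{lemma}\label{lem-rem}
Let $g_n=g_{\sigma_n}$ with $\sigma_n\in\cM(K\cup\{\alpha_0\})$. Suppose that $\|\sigma_n\|$, $\|u_n\|_\infty$ and $\|u_n+g_n\|_n$ are bounded, for some continuous functions $u_n$. Then $\Delta_n(g_n)$ is bounded. If also $\|\sigma_n\|\to0$, then $\Delta_n(g_n)\to0$.
\end{lemma}

\begin{proof}
Let $k<n$ and $G(t)=\int_k^tg_n\,ds$ on $[k,k+1]$. Since $B^H_t-B^H_k$ has variance at most $1$, we have $|G|\le\|u_n+g_n\|_n+\|u_n\|_\infty\le C$. Choose $b\ge1$ with $|z|\le b$ on $K\cup\{\alpha_0\}$. Then
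\begin{equation}\label{deriv}
|G^{(l)}|\le\|\sigma_n\|\,b^le^{b(k+1)},\qquad l\ge1.
\end{equation}
Let $P$ be the Taylor polynomial of $G$ at $k$ of degree $N=N_0(k+1)$. The difference $G-P$ and its first two derivatives are at most $Cb^{N+1}e^{b(k+1)}/(N-1)!$. This is bounded in $k$ if the integer $N_0$ is large. Markov's inequality $\sup|P'|\le2N^2\sup|P|$, used twice, gives $|g_n|+|g_n'|\le C(1+k)^4$ on $[k,k+1]$. This proves the first claim. The second follows from \eqref{deriv} and dominated convergence.
\end{proof}

The perturbation of the rate that best hides a change of $L$ involves the random factor $1/\zeta$, so it is not an element of the parameter set. We deal with this by putting a prior on its amplitude.

\begin{lemma}\label{lem-post}
Let $\ell_1,\dots,\ell_d$ be real $1$-periodic trigonometric polynomials, and let $g_j=g_{\sigma_j}$ with $\sigma_j\in\cM(K)$. Draw $(s,u)$ from $\mathcal N(0,q^2I_{2d})$, independently of $B^H$, and define $\theta$ by
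\[
L=L_0+\sum_js_j\ell_j,\qquad a=a_0+e^{-\alpha_0t}\sum_ju_jg_j.
\]
The posterior law of $s$ given $(X_t)_{t\le n}$ is Gaussian. On $\{\theta\in\cB\}$, its precision matrix $\Pi_n$ satisfies, for every unit vector $h$,
\[
h^T\Pi_nh\le\Big(\Big\|\sum_jh_j(\ell_j+g_j)\Big\|_n+\frac{CR}{|\zeta|}\sum_j\Delta_n(g_j)\Big)^2+\frac{1+\zeta^{-2}}{q^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{girsanov}, the log-likelihood is quadratic in $(s,u)$. The joint posterior is therefore Gaussian, with precision form
\[
(h,h')\mapsto\Big\|\sum_jh_j\ell_j+e^{-\alpha_0\cdot}X\sum_jh'_jg_j\Big\|_n^2+\frac{|h|^2+|h'|^2}{q^2}.
\]
The marginal precision $h^T\Pi_nh$ is the minimum of this form over $h'$. Take $h'=h/\zeta$ and use \eqref{rem}.
\end{proof}

\section{Consistency and its failure}

We first construct the estimator of $\alpha$. For $\beta>0$, let $\cF_n(\beta)$ be the set of real $\psi\in C_c^\infty(\sqrt n,n)$ with
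\[
\|\psi\|_\infty\le1,\qquad F_\psi(\beta)=0,\qquad\sup_{\beta+S}|F_\psi|\le1.
\]
For each $\beta\in\{1/n,2/n,\dots\}$, fix $\psi_n^\beta\in\cF_n(\beta)$ for which $F_\psi'(\beta)$ is at least half of its supremum over this set. Define
\[
\hat\alpha_n=\frac1{F_\psi'(\beta_n)}\int\psi(t)e^{\beta_nt}\log|X_t|\,dt,\qquad\psi=\psi_n^{\beta_n}.
\]
Here and in Section 4, an estimator is set to $0$ if $X$ vanishes somewhere in $[\sqrt n,n]$ or if its formula is undefined. The infima in our theorems are over all estimators based on $(X_t)_{t\le n}$.

\begin{theorem}\label{thm-alpha}
In the model \eqref{model}, let $m=M_K(\alpha_0)\in(0,\alpha_0]$. For every $\delta>0$,
\begin{align}
\lim_{n\to\infty}\ \sup_{\theta\in\Theta_n}P_\theta\big(|\hat\alpha_n-\alpha|>e^{-(m-\delta)n}\big)&=0,\label{a-up}\\
\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\sup_{\theta\in\Theta_n}P_\theta\big(|\tilde\alpha-\alpha|>e^{-(m+\delta)n}\big)&\ge\tfrac12.\label{a-low}
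\end{align}
\end{theorem}

\begin{proof}
We first show that, uniformly for $|\beta-\alpha_0|\le3/n$,
\begin{equation}\label{peak}
\sup_{\psi\in\cF_n(\beta)}F_\psi'(\beta)\ge e^{(m-o(1))n}.
\end{equation}
Multiplication by $e^{(\alpha_0-\beta)t-3}$ maps $\cF_n(\alpha_0)$ into $\cF_n(\beta)$, so it is enough to treat $\beta=\alpha_0$. Put
\begin{equation}\label{tT}
t_n=\lfloor\sqrt n\rfloor+1,\qquad T=n-t_n-2.
\end{equation}
For small $\eps$, let $U=M^*_{K_\eps}$, and choose a disc $D$ centred at $\alpha_0$ whose closure lies in $\C_+\setminus K_\eps$. In $D$, write $U=\re\Psi$ with $\Psi$ holomorphic and $\Psi(\alpha_0)$ real. Apply Lemma \ref{lem-glue} with $\tau=1$ and $G(z)=(z-\alpha_0)e^{T\Psi(z)}$, for which $A\le C$. For large $T$ we have $U_T=0$ on $K$. We obtain $\psi$, supported in $[0,T+1]$, with
\[
F_\psi(\alpha_0)=0,\qquad F_\psi'(\alpha_0)=e^{TU(\alpha_0)},\qquad |F_\psi|\le CT(1+|z|)^{-4}\ \text{ on }K\cup i\R.
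\]
Fourier inversion gives $\|\psi\|_\infty\le CT$. Hence $\re\psi(\cdot-t_n)/(CTe^{\alpha_0t_n})$ belongs to $\cF_n(\alpha_0)$, and its transform has derivative $e^{TU(\alpha_0)}/(CT)$ at $\alpha_0$. Letting $\eps\downarrow0$ and using Lemma \ref{lem-martin}(c) proves \eqref{peak}.

Let $\theta\in\Theta_n$ and $\psi=\psi_n^{\beta_n}$. On $\Omega_q$, for large $n$, we have $|\beta_n-\alpha|\le4/n$, and \eqref{log} gives
\[
\int\psi e^{\beta_nt}\log|X_t|\,dt=\alpha F_\psi'(\beta_n)+\int_S\frac{F_\psi(\beta_n+\lambda)}{\lambda}\,\nu(d\lambda)+O(n^2).
\]
The integral over $S$ is bounded. Thus $|\hat\alpha_n-\alpha|\le e^{-(m-o(1))n}$ on $\Omega_q$, and \eqref{a-up} follows on letting $q\to\infty$.

For \eqref{a-low}, apply \eqref{dual} to $u=e^{\alpha_0t}$ with $A=Ce^{mn}$. Lemma \ref{lem-BW}(a) provides $\sigma_n\in\cM(K)$ with
\[
\|\sigma_n\|+\|e^{\alpha_0\cdot}+g_{\sigma_n}\|_n\le Cne^{mn}.
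\]
Let $\delta_n=3e^{-(m+\delta)n}$ and $g_n=\delta_n(e^{\alpha_0\cdot}+g_{\sigma_n})$. Let $\theta_n$ have mean $L_0$ and rate $a_0+e^{-\alpha_0t}g_n$. Its limiting rate is $\alpha_0+\delta_n$, and $\theta_n\in\Theta_n$ for large $n$. Under $P_{\theta_0}$, by \eqref{rem} and Lemma \ref{lem-rem},
\[
\|g_ne^{-\alpha_0\cdot}X\|_n\le|\zeta|\,\|g_n\|_n+CR\Delta_n(g_n)\longrightarrow0.
\]
By \eqref{girsanov}, the likelihood ratio tends to $1$ in probability. The total variation distance between the two laws on $[0,n]$ therefore tends to $0$. No number is within $\delta_n/3$ of both $\alpha_0$ and $\alpha_0+\delta_n$, and \eqref{a-low} follows.
\end{proof}

\begin{theorem}\label{thm-zero}
In the model \eqref{model}, if $p_K(\omega_j)=0$, then
\[
\lim_{\eps\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\tilde\mu}\sup_{\theta\in\Theta_n}P_\theta(|\tilde\mu-\mu_j|>\eps)=1.
\]
\end{theorem}

\begin{proof}
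For $\psi\in\cD_n$ we have $|\int\psi\phi_j|\le\sqrt2|F_\psi(i\omega_j)|$. By Lemma \ref{lem-BW}(b) and \eqref{dual}, there are $\sigma_n\in\cM(K)$ such that $\|\sigma_n\|$ and $\|\phi_j+g_{\sigma_n}\|_n$ are bounded. By Lemma \ref{lem-rem}, so is $\Delta_n(g_{\sigma_n})$.

Apply Lemma \ref{lem-post} to the single pair $(\phi_j,g_{\sigma_n})$, so that $\mu_j=\mu_j(\theta_0)+s$. Given $\delta>0$, choose $q$ so small that $\theta\in\Theta_n$ with prior probability at least $1-\delta$ for all $n$. By \eqref{path}, there is $C_\delta$ such that $\Pi_n\le C_\delta^2$ with probability at least $1-2\delta$. On that event, every interval of length $2\eps$ has posterior probability at most $C_\delta\eps$. For every estimator, the supremum in the statement is thus at least $1-3\delta-C_\delta\eps$. Let $\eps\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\section{Asymptotic distribution and efficiency}

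For $\beta>0$, let $\mathcal E_n(\beta)$ be the closed $4/n$-neighbourhood of $\{\beta\}\cup(\beta+S)$. Let $\cF_{n,j}(\beta)$ be the convex set of real $\psi\in C_c^\infty(\sqrt n,n)$ with
\begin{equation}\label{constr}
\|\psi\|_\infty+\|\psi'\|_\infty\le1,\qquad\sup_{\mathcal E_n(\beta)}|F_\psi|\le\frac1n,\qquad\sum_{l\ge0}\Big|\int\psi\phi_l\,dt-\delta_{jl}\Big|\le\frac1n.
\end{equation}
For each $\beta\in\{1/n,2/n,\dots\}$ for which this set is nonempty, fix an element $\psi_{n,j}^\beta$ that minimizes $|\psi|_H$ up to a factor $1+1/n$. Put $W_n(t)=X_ne^{\bar\alpha_n(t-n)}$ and
\begin{equation}\label{muhat}
\hat\mu_{n,j}=-\int\big(\psi_{n,j}^{\beta_n}W_n\big)'(t)\,\log|X_t|\,dt.
\end{equation}
This estimator does not depend on $\theta_0$ or $r$. Its analysis rests on two matching bounds.

\begin{lemma}\label{lem-filter}
Assume $p_K(\omega_j)>0$. Uniformly for $|\beta-\alpha_0|\le3/n$, the set $\cF_{n,j}(\beta)$ is nonempty for large $n$, and
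\[
\inf_{\psi\in\cF_{n,j}(\beta)}|\psi|_H^2\le(1+o(1))\,v_{n,j}.
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega_j$ and $E=K\cup\{\alpha_0\}$, and keep the notation \eqref{tT}. Take $\eps$ so small that $i\omega\notin E_\eps$ and $p_\eps=p_{E_\eps}(\omega)>0$. Let $U=M^*_{E_\eps}$. By Lemma \ref{lem-martin}(b), there is a disc $D=D(i\omega,\rho)$ with $\rho<1$, disjoint from $E_\eps$, in which
\[
U=(\re\Psi)^+,\qquad\tfrac12p_\eps|z-i\omega|\le|\Psi(z)|\le\tfrac12.
\]
Let $h\in\cD_1$ have integral $1$ and support in $[\delta,1-\delta]$, with $\delta>0$. Define
\[
G(z)=e^{\delta T\Psi(z)^2}F_h(T\Psi(z)).
\]
We have $|F_h(Tw)|\le\|h\|_{L^1}\exp(T(\re w)^+-\delta T|\re w|)$. Also
\begin{equation}\label{elem}
\re(w^2)-|\re w|\le-|w|^2\qquad\text{if }|\re w|\le\tfrac12.
\end{equation}
Hence $|G|e^{-TU}\le Ce^{-\delta T|\Psi|^2}$ in $D$, and Lemma \ref{lem-glue} applies with $\tau=1$ and $A\le Ce^{-cT}$.

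Translate the resulting function by the integer $t_n$ and call it $\psi$. Its support lies in $(\sqrt n,n)$. The translation multiplies the transform by $e^{t_nz}$. This factor equals $1$ at $i\omega$, has modulus $1$ on $i\R$, and is at most $e^{C\sqrt n}$ in modulus on $E_\eps$. For large $n$ we have $U_T=0$ on $E_{\eps/2}$. Therefore $F_\psi(i\omega)=1$ and
\begin{gather}
\sup_{E_{\eps/2}}|F_\psi|\le Ce^{-cn},\label{small}\\
|F_\psi(iy)|\le\mathbf 1_{\{|y-\omega|<\rho\}}|F_h(T\Psi(iy))|+Ce^{-cn}(1+|y|)^{-4}.\label{axis}
\end{gather}
Substitute $y=\omega+v/T$. Then $T\Psi(iy)\to ip_\eps v$ and $|T\Psi(iy)|\ge p_\eps|v|/2$. Since $F_h$ decays rapidly on $i\R$, dominated convergence gives
\begin{equation}\label{var}
\frac1{2\pi}\int_{|y-\omega|<\rho}|F_h(T\Psi(iy))|^2f(y)\,dy\sim
\begin{cases}
f(\omega)\|h\|_{L^2}^2/(p_\eps T),&\omega\ne0,\\
|h|_H^2\,(p_\eps T)^{2H-2},&\omega=0.
\end{cases}
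\end{equation}
The same substitution and Fourier inversion give $\|\psi\|_\infty+\|\psi'\|_\infty=O(1/n)$.

Let $\psi_j=\re\psi$ if $j=0$, $\psi_j=\sqrt2\re\psi$ if $j$ is odd, and $\psi_j=\sqrt2\re(i\psi)$ if $j\ge2$ is even. Since $\mathcal E_n(\beta)\subset E_{\eps/2}$ for large $n$, the second condition in \eqref{constr} follows from \eqref{small}. The third follows from $F_\psi(i\omega)=1$ and from \eqref{axis} at the other points of $2\pi\mathbb Z$. Thus $\psi_j\in\cF_{n,j}(\beta)$.

For $j=0$ we have $|\psi_0|_H\le|\psi|_H$. For $j\ge1$ we have
\[
|F_{\psi_j}(iy)|\le2^{-1/2}\big(|F_\psi(iy)|+|F_\psi(-iy)|\big),
\]
and the two main terms coming from \eqref{axis} have disjoint supports. In both cases $|\psi_j|_H^2$ is at most $1+o(1)$ times the right side of \eqref{var}. The infimum of $\|h\|_{L^2}^2$ over our functions $h$ is $1$, and that of $|h|_H^2$ is $d_H$. Finally, $p_\eps\to p_K(\omega)$ by Lemma \ref{lem-martin}(c).
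\end{proof}

\begin{lemma}\label{lem-least}
Assume $p_K(\omega_j)>0$. There are $\sigma_{n,j}\in\cM(K)$ with $\|\sigma_{n,j}\|\le1$ and
\[
\|\phi_j+g_{\sigma_{n,j}}\|_n^2\le(1+o(1))/v_{n,j}.
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega_j$ and $p=p_K(\omega)$. By \eqref{dual} with $A=1$, it suffices to prove
\begin{equation}\label{goal}
\Big(\int\psi\phi_j\,dt\Big)^2\le(1+o(1))/v_{n,j}
\end{equation}
uniformly over $\psi\in\cD_n$ with $|\psi|_H\le1$ and $\sup_K|F_\psi|\le\int\psi\phi_j\,dt$. For such $\psi$ we have $\sup_K|F_\psi|\le\|\phi_j\|_n\le Cn$.

Fix $\delta>0$. By Lemma \ref{lem-martin}(b), we can choose $\rho\le\frac12$ with $M_K\le(p+\delta)x^+$ in $D=D(i\omega,\rho)$. Lemma \ref{lem-BW}(a) gives $|F_\psi|\le Cne^{n(p+\delta)x^+}$ in $D$. Put $\tau=p+3\delta$, $U=\tau x^+$ and
\[
G(z)=F_\psi(z)\exp\big(\delta n(z-i\omega)^2+\delta n(z-i\omega)\big).
\]
By \eqref{elem}, in $D$,
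\[
|G|e^{-nU}\le Cn\exp\big(\delta n\re[(z-i\omega)^2]-\delta n|x|\big)\le Cne^{-\delta n|z-i\omega|^2}.
\]
Lemma \ref{lem-glue}, with $T=n$, yields $\tilde\psi$ supported in $[0,\tau n+1]$ such that $F_{\tilde\psi}(i\omega)=F_\psi(i\omega)$ and
\[
|F_{\tilde\psi}(iy)|\le\mathbf 1_{\{|y-\omega|<\rho\}}|F_\psi(iy)|+Ce^{-cn}(1+|y|)^{-4}.
\]
If $j=0$, it follows that $|\tilde\psi|_H^2\le1+o(1)$. If $j\ge1$, then $|\tilde\psi|_H^2\le\frac12+o(1)$, because $|F_\psi(iy)|$ is even in $y$ and $\rho<\omega$. We now apply Lemma \ref{lem-norm}(b) to $\tilde\psi$ on an interval of length $\tau n+2$. In the two cases this gives
\begin{align*}
\Big(\int\psi\phi_0\,dt\Big)^2&=|F_{\tilde\psi}(0)|^2\le(1+o(1))\frac{(\tau n)^{2-2H}}{d_H},\\
\Big(\int\psi\phi_j\,dt\Big)^2&\le2|F_{\tilde\psi}(i\omega)|^2\le(1+o(1))\frac{\tau n}{f(\omega)}.
\end{align*}
These bounds are uniform in $\psi$. Letting $\delta\downarrow0$ proves \eqref{goal}.
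\end{proof}

A loss $w:\R^d\to[0,\infty)$ is called bowl-shaped if its sublevel sets are convex and symmetric about $0$.

\begin{theorem}\label{thm-main}
In the model \eqref{model}, let $J$ be a finite set of indices with $p_K(\omega_j)>0$, and let $Z$ be a standard Gaussian vector in $\R^J$.

\emph{(a)} Under every sequence $\theta_n\in\Theta_n$, as $n\to\infty$,
\[
\Big(\frac{\hat\mu_{n,j}-\mu_j(\theta_n)}{\sqrt{v_{n,j}}}\Big)_{j\in J}\overset{Law}{\longrightarrow}Z.
\]

\emph{(b)} For every bounded, continuous, bowl-shaped loss $w$,
\[
\lim_{n\to\infty}\ \inf_{\tilde\mu}\sup_{\theta\in\Theta_n}E_\theta\,w\Big(\Big(\frac{\tilde\mu_j-\mu_j}{\sqrt{v_{n,j}}}\Big)_{j\in J}\Big)=Ew(Z),
\]
and the estimators \eqref{muhat} attain this limit.
\end{theorem}

\begin{proof}
\emph{Step 1: the efficient scores.} With $\sigma_{n,j}$ from Lemma \ref{lem-least}, put
\[
\ell_j=\sqrt{v_{n,j}}\,\phi_j,\qquad g_j=\sqrt{v_{n,j}}\,g_{\sigma_{n,j}},\qquad N_{n,j}=N(\ell_j+g_j).
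\]
There are at most seven grid points $\beta$ with $|\beta-\alpha_0|\le3/n$. For each of them let
\[
Z^\beta_{n,j}=v_{n,j}^{-1/2}\int\psi^\beta_{n,j}\,dB^H.
\]
By Lemmas \ref{lem-filter} and \ref{lem-least}, both $Z^\beta_{n,j}$ and $N_{n,j}$ have variance at most $1+o(1)$. Since $K\subset\mathcal E_n(\beta)$, \eqref{riesz} and \eqref{constr} give, for $j,l\in J$,
\[
E[Z^\beta_{n,j}N_{n,l}]=\sqrt{v_{n,l}/v_{n,j}}\,\big(\delta_{jl}+O(1/n)\big)=\delta_{jl}+o(1),
\]
because the square root is $O(n^{|H-1/2|})$. Taking first $l=j$ and then a general $l$, we obtain
\begin{equation}\label{score}
\max_\beta E(Z^\beta_{n,j}-N_{n,j})^2\to0,\qquad E[N_{n,j}N_{n,l}]\to\delta_{jl}.
\end{equation}

\emph{Step 2: proof of (a).} Let $\theta\in\Theta_n$ and $\psi=\psi^{\beta_n}_{n,j}$. We argue pathwise on $\Omega_q$, for large $n$. By Lemma \ref{lem-path}, $W_n(0)=O(1)$ and
\[
W_n(t)=\zeta e^{\Phi(t)}\big(1+O(ne^{-\kappa\sqrt n})\big),\qquad\sqrt n\le t\le n.
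\]
On this interval, \eqref{log} becomes
\[
W_n\log|X|=W_n\,(\log|\zeta|+\Phi)+V+O(n^2e^{-\kappa\sqrt n}).
\]
Insert this in \eqref{muhat}, using $(\psi W_n)'=(\psi'+\bar\alpha_n\psi)W_n$. Integration by parts, with $\Phi'=a$ and $dV=aV\,dt+dY$, yields
\[
\hat\mu_{n,j}=\int\psi W_na\,dt+\int\psi\,dY+\int\psi\,(a-\bar\alpha_n)V\,dt+O(n^3e^{-\kappa\sqrt n}).
\]
The first integral equals
\[
W_n(0)\Big(\alpha F_\psi(\bar\alpha_n)+\int_SF_\psi(\bar\alpha_n+\lambda)\,\nu(d\lambda)\Big),
\]
which is $O(1/n)$ by \eqref{constr}. The third is $O(n^2e^{-\kappa\sqrt n})$. In the second, expand $L$ in $L^2$ and use $|\mu_l|\le\|L\|_\infty$. This gives $\int\psi L\,dt=\sum_l\mu_l\int\psi\phi_l\,dt=\mu_j+O(1/n)$. Hence
\[
\hat\mu_{n,j}-\mu_j=\sqrt{v_{n,j}}\,Z^{\beta_n}_{n,j}+O(1/n).
\]
Now $n\sqrt{v_{n,j}}\to\infty$, and $\beta_n$ is one of the grid points of Step 1. Letting $q\to\infty$ and using \eqref{score}, we find that the normalized error is $N_{n,j}+o_P(1)$, uniformly on $\Theta_n$. The vector $(N_{n,j})_{j\in J}$ is centred Gaussian with covariance tending to the identity. This proves (a), and with it the upper bound in (b).

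\emph{Step 3: the lower bound.} Apply Lemma \ref{lem-post} to $(\ell_j,g_j)_{j\in J}$ with a fixed $q\ge1$. In this family $\mu_j=\mu_j(\theta_0)+\sqrt{v_{n,j}}\,s_j$, so the problem is to estimate $s$ under the loss $w$. Since $v_{n,j}\to0$, the prior probability of $\Theta_n$ tends to $1$, and Lemma \ref{lem-rem} gives $\Delta_n(g_j)\to0$. By \eqref{score},
\[
\Big\|\sum_jh_j(\ell_j+g_j)\Big\|_n\to1
\]
uniformly over unit vectors $h$. By \eqref{path}, $P_\theta(|\zeta|\le q^{-1/2})\le Cq^{-1/2}$ on $\cB$. Lemma \ref{lem-post} therefore shows that $\Pi_n\le(1+3/q)I$ with probability at least $1-Cq^{-1/2}-o(1)$.

On this event, by (A5), every estimator has posterior risk at least $Ew(Z/\sqrt{1+3/q})$. As $w$ is bounded, parameters outside $\Theta_n$ contribute $o(1)$ to the Bayes risk. The lower limit of the minimax risk is thus at least
\[
(1-Cq^{-1/2})\,Ew\big(Z/\sqrt{1+3/q}\big).
\]
Letting $q\to\infty$ completes the proof.
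\end{proof}

We can now say exactly when the unknown transient costs nothing.

\begin{corollary}
If $S\cap\{\re\lambda>-\alpha_0\}$ has logarithmic capacity zero, then $M_K(\alpha_0)=\alpha_0$, and $p_K(\omega_j)=1$ whenever $i\omega_j\notin K$. Otherwise $M_K(\alpha_0)<\alpha_0$, and $p_K(\omega_j)<1$ for every $j$.
\end{corollary}

\begin{proof}
By (A3), in the first case $M_K=x$ on $\C_+\setminus K$. In the second case $x-M_K$ is positive and harmonic there. If $i\omega_j\notin K$, Hopf's lemma gives $1-p_K(\omega_j)>0$. If $i\omega_j\in K$, then $p_K(\omega_j)=0$.
\end{proof}

We end with two examples. If $K\cap\overline{\C_+}=[0,b]$, then $M_K(z)=\re\sqrt{z^2-b^2}$ in $\C_+$. With $b=\alpha_0-\gamma$ this gives \eqref{example}. If $K$ is the circle $|z|=b$ with $b<\alpha_0$, then $M_K(z)=x(1-b^2/|z|^2)^+$ in $\C_+$. In this case the coefficients with $\omega_j\le b$ are lost, the others have $p_K(\omega_j)=1-b^2/\omega_j^2$, and the exponent for $\alpha$ is $\alpha_0-b^2/\alpha_0$. In both examples the stated function, extended by zero, is admissible. It is harmonic in $\C_+\setminus K$ and differs from $x$ by a bounded amount, so it dominates every admissible function by the maximum principle.

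\section{Appendix}

We state here the classical results used above.

\medskip\noindent{\bf (A1) The $\bar\partial$-equation} \cite[Theorem 4.4.2]{Ho}. Let $\varphi$ be subharmonic on $\C$, and let $\int|g|^2e^{-\varphi}<\infty$. There is $w$ with $\bar\partial w=g$ and
\[
\int_\C|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_\C|g|^2e^{-\varphi}.
\]
If $g$ is smooth, so is $w$. The Cauchy--Pompeiu formula, applied to $w$ times a cutoff, gives
\begin{equation}\label{pompeiu}
|w(z)|\le C\Big(\eps^{-1}\|w\|_{L^2(D(z,\eps))}+\eps\sup_{D(z,\eps)}|\bar\partial w|\Big).
\end{equation}

\medskip\noindent{\bf (A2) The Paley--Wiener theorem.} An entire function equals $F_\psi$ for a smooth $\psi$ supported in $[0,b]$ if and only if it is $O((1+|z|)^{-N}e^{bx^+})$ for every $N$.

\medskip\noindent{\bf (A3) Reduced functions and excursions.} Let $\mathcal R$ be the infimum of the nonnegative superharmonic functions $v$ on $\C_+$ with $v\ge x$ on $K\cap\C_+$. For such $v$, the function $(x-v)^+$ extended by zero is admissible for $K$. Conversely, $x-u$ is such a function when $u$ is admissible. Thus $\mathcal R=x-M_K$. If $K\cap\C_+$ has capacity zero, then $\mathcal R=0$ outside $K$. Otherwise $\mathcal R>0$ throughout $\C_+$ \cite[Chapter 5]{AG}.

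The half-plane excursion is the Doob transform of planar Brownian motion by the function $x$. From $z\in\C_+\setminus K$, it hits $K$ with probability $\mathcal R(z)/x$ \cite[Chapter 2.X]{Doob}. If $i\omega\notin K$, the strong Markov property at the exit from a small half-disc shows that the excursion from $i\omega$ avoids $K$ with probability $p_K(\omega)$. For hulls attached to the boundary, this is \cite[Proposition 6]{Vi}.

\medskip\noindent{\bf (A4) The likelihood.} There is a linear, causal and causally invertible transformation that maps $B^H$ to a Brownian motion. It maps $\int_0^\cdot u$ to $\int_0^\cdot Qu$, where $\int_0^n(Qu)^2dt=\|u\|_n^2$; see \cite{DU,NVV}. Suppose that $L-L_0$ is a trigonometric polynomial, and put $b_\theta=L-L_0+(a-a_0)X$. Let $\tilde X$ be the transform of $X-\int_0^\cdot(L_0+a_0X)dt$. It generates the same filtration as $X$. It is a Brownian motion under $P_{\theta_0}$, and a process of diffusion type with drift $Qb_\theta$ under $P_\theta$. The paths of $X$ are locally $\eta$-H\"older, so $\|b_\theta\|_n<\infty$ almost surely under both laws. By \cite[Theorem 7.7]{LS}, this implies that the laws on $[0,n]$ are equivalent, with
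\begin{equation}\label{girsanov}
\log\frac{dP_\theta}{dP_{\theta_0}}=\int_0^nQb_\theta\,d\tilde X-\frac12\|b_\theta\|_n^2.
\end{equation}

\medskip\noindent{\bf (A5) Anderson's lemma} \cite[Lemma 8.5]{vdV}. If $w$ is bowl-shaped and $N$ is centred Gaussian, then $Ew(N+h)\ge Ew(N)$ for every $h$. Consequently, if the covariance of $N$ is at least $c^2I$ and $Z$ is standard Gaussian, then $Ew(N+h)\ge Ew(cZ)$.

\begin{thebibliography}{99}
\bibitem{AG} D. H. Armitage and S. J. Gardiner, \emph{Classical Potential Theory}, Springer, 2001.
\bibitem{BEV} S. Bajja, K. Es-Sebaiy and L. Viitasaari, Least squares estimator of fractional Ornstein--Uhlenbeck processes with periodic mean, arXiv:1609.08199.
\bibitem{BEF} R. Belfadli, K. Es-Sebaiy and F.-E. Farah, Statistical analysis of the non-ergodic fractional Ornstein--Uhlenbeck process with periodic mean, arXiv:2009.00052.
\bibitem{BG} H. J. Brown and Y. Grabovsky, On feasibility of extrapolation of completely monotone functions, arXiv:2401.15178.
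\bibitem{CT} K. Chiba and T. Takabatake, Asymptotically efficient estimation of ergodic rough fractional Ornstein--Uhlenbeck process under continuous observations, arXiv:2204.03271.
\bibitem{DT} T. Danka and V. Totik, Christoffel functions with power type weights, arXiv:1504.03968.
\bibitem{DU} L. Decreusefond and A. S. \"Ust\"unel, Stochastic analysis of the fractional Brownian motion, \emph{Potential Anal.} 10 (1999), 177--214.
\bibitem{DFK} H. Dehling, B. Franke and T. Kott, Drift estimation for a periodic mean reversion process, \emph{Stat. Inference Stoch. Process.} 13 (2010), 175--192.
\bibitem{DFW} H. Dehling, B. Franke and J. H. C. Woerner, Estimating drift parameters in a fractional Ornstein Uhlenbeck process with periodic mean, arXiv:1509.03163.
\bibitem{Do} D. L. Donoho, Statistical estimation and optimal recovery, \emph{Ann. Statist.} 22 (1994), 238--270.
\bibitem{Doob} J. L. Doob, \emph{Classical Potential Theory and Its Probabilistic Counterpart}, Springer, 1984.
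\bibitem{Ei} B. Eichinger, Asymptotics for Christoffel functions associated to continuum Schr\"odinger operators, arXiv:2204.05633.
\bibitem{G} M. S. Ginovyan, Asymptotic behavior of the variance of the BLUE for the mean of stationary processes, arXiv:2604.17705.
\bibitem{GR} U. Grenander and M. Rosenblatt, \emph{Statistical Analysis of Stationary Time Series}, Wiley, 1957.
\bibitem{Ho} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed., Springer, 2001.
\bibitem{LR} S. Lohvinenko and K. Ralchenko, Maximum likelihood estimation in the non-ergodic fractional Vasicek model, \emph{Mod. Stoch. Theory Appl.} 6 (2019), 377--395.
\bibitem{NVV} I. Norros, E. Valkeila and J. Virtamo, An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions, \emph{Bernoulli} 5 (1999), 571--587.
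\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{SW} R. Shevchenko and J. H. C. Woerner, Inference for fractional Ornstein--Uhlenbeck type processes with periodic mean in the non-ergodic case, arXiv:1903.08033.
\bibitem{To} V. Totik, Asymptotics for Christoffel functions for general measures on the real line, \emph{J. Anal. Math.} 81 (2000), 283--303.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\bibitem{Vi} B. Vir\'ag, Brownian beads, \emph{Probab. Theory Related Fields} 127 (2003), 367--387; arXiv:math/0305163.
\end{thebibliography}

\end{document}
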